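# On the Feedback Capacity of Gaussian Interference Channels with Vanishing Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much capacity a small amount of interference costs when each transmitter has noiseless feedback from its own receiver. For real Gaussian interference channels with independent noises and fixed average powers, we find the exact coefficient of $a^2$ in the capacity as the cross gain $a$ tends to zero. For the symmetric two-user channel with signal-to-noise ratio $P$, it is $P^2(2-P)/[2(1+P)(2+P)]$ nats. Hence the linear codes of Kramer and of Truong and Yamamoto are optimal to this order among all codes, whereas the Suh-Tse outer bound has the right coefficient only at $P=2$. In addition, we obtain closed forms for the symmetric $M$-user channel and for all positively weighted sum rates of asymmetric two-user channels. For general gains we obtain a variational formula. The converse shows that nearly optimal codes, however nonlinear or long, correlate their inputs to first order as a mixture of linear codes does.

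**Index Terms.** Gaussian Interference Channel, Feedback, Weak Interference, Outer Bound, Stochastic Localization.

## I. Introduction

Few exact results are available for the Gaussian interference channel with feedback. Kramer [1], [2] gave a linear code for the symmetric two-user channel with power $P$ and cross gain $a$, and showed that it is optimal on the curve $a^2P=P-\sqrt{2P}$. Suh and Tse [3] found the capacity region to within a constant gap, and Mohajer, Tandon and Poor [4] extended this approach to $M$ users. Later, Truong and Yamamoto [5], [6] improved the Kramer code by optimizing its parameters, with gains that are most visible at moderate signal-to-noise ratio.

However, a constant gap says nothing when the whole effect of the interference is small. Without feedback, treating interference as noise attains the two-user sum capacity for small $a$ [7]. With feedback, the transmitters overhear each other and can correlate their inputs. The resulting gain and the loss from interference are both of order $a^2$, and the bounds of [1] and [3] disagree at this order unless $P=2$. It is therefore natural to ask whether some nonlinear code exploits weak cross links better than the codes of [1], [5].

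In this paper, we show that no code does so at order $a^2$. For fixed $M\ge2$ and $P>0$, the symmetric capacity satisfies
$$C_{sym}(a)=\tfrac12\log(1+P)+\kappa_M(P)\,a^2+o(a^2)\qquad(a\to0),$$
where
$$\kappa_M(P)=\frac{P^2}{2(1+P)}\left[\frac4P-\frac{4M}{(1+P)^M-1}-(M-1)\right].\tag{1}$$
The result is asymptotic, and does not give the capacity at any fixed $a\ne0$.

The main work is the converse. A code may depend on $a$, and its length tends to infinity before $a$ tends to zero, so a Taylor expansion in $a$ is not available. We instead introduce a weak Gaussian observation that makes the users conditionally independent, and expand in the noise of that observation.

The observation is the Hubbard-Stratonovich transform, used for spin systems in [8], and we control it by stochastic localization [9], [10]. We also use the principle that good codes have nearly Gaussian outputs [11]. Limits on the dependence that feedback can create were studied earlier through dependence balance [12], [13], and for linear multiple-access codes in [14].

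## II. Channel Model

There are $M\ge2$ senders and $M$ receivers. At time $k$, receiver $i$ observes
$$Y_{i,k}=X_{i,k}+a\sum_{j\ne i}g_{ij}X_{j,k}+Z_{i,k},$$
where the $Z_{i,k}$ are independent $\mathcal N(0,1)$ variables. The real gains $g_{ij}$ are fixed, and $g_{ii}=0$. The messages $W_i$ are independent and uniform, and $X_{i,k}$ is a measurable function of $(W_i,Y_i^{k-1})$.

For a code of length $n$, the symbols $X_i,Y_i,Z_i$ denote vectors in $\mathbb R^n$. The power constraints are $E|X_i|^2\le nP_i$, with fixed $P_i>0$. Receiver $i$ decodes $W_i$ from $Y_i$, and achievability means vanishing average error probability.

For fixed weights $w_i>0$, let $C_w(a)$ be the supremum of $\sum_iw_iR_i$ over achievable rates. The channel is *symmetric* if all $P_i=P$ and all $g_{ij}=1$ for $i\ne j$. By time sharing, the symmetric capacity $C_{sym}(a)$ then equals $C_w(a)$ with $w_i=1/M$.

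We write
$$N_i=\sum_jg_{ij}X_j,\qquad S_i=Y_i-X_i=aN_i+Z_i,\qquad\beta_i=(1+P_i)^{-1/2}.$$
Then $X_{i,k}$ is also a function of $(W_i,S_i^{k-1})$. Since the current noise is independent of the current inputs,
$$E|Y_i|^2=n+E|X_i+aN_i|^2,\qquad E|S_i|^2=n+a^2E|N_i|^2.\tag{2}$$

A real $n\times n$ matrix $F_i$ is *admissible* for user $i$ if it is strictly lower triangular and $\beta_i(I+F_i)$ has operator norm at most one. These matrices form a convex set containing $0$. For an admissible tuple $F=(F_1,\dots,F_M)$ of any common size $n$, define $\phi_{ij}=\frac1n\operatorname{tr}(F_iF_j^T)$ and
$$r_i(F)=-\frac1{2(1+P_i)}\sum_{j\ne i}\left[g_{ij}^2P_iP_j+2g_{ij}(g_{ij}+g_{ji})\phi_{ij}\right].\tag{3}$$
With $Q_j=P_jI-F_j-F_j^T$, strict triangularity gives
$$\operatorname{tr}(F_iQ_j)=-n\phi_{ij}.\tag{4}$$

*Notations:* Logarithms are natural. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A contraction is a matrix of operator norm at most one. We write $D(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian law.

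**Lemma 1:** Let $E|X|^2<\infty$ and let $T$ be any side information.

(a) If $Z$ is standard Gaussian and independent of $(X,T)$, then
$$\tfrac12E\big|X-E[X|X+Z,T]\big|^2\le I(X;X+Z|T)\le\tfrac12E|X|^2.$$

(b) If $G_t-tX$ is a standard Brownian motion independent of $(X,T)$, then
$$\int_0^uE\|\operatorname{Cov}(X|T,G_t)\|_2^2\,dt\le E\big|E[X|T,G_u]\big|^2.$$

(c) Let $\nu,\nu'$ be jointly Gaussian, each $\mathcal N(0,tI)$, with $\|E\nu\nu'^T\|\le\varrho t$. Hermite components of different degrees of square-integrable functions $f(\nu)$ and $g(\nu')$ are orthogonal. Those of the same degree $d\ge1$ have correlation at most $\varrho^d$ in absolute value.

*Proof:* These facts are standard. Part (a) follows from the I-MMSE relation [15] and the monotonicity of the MMSE. Part (b) is the Itô isometry for the posterior mean, whose diffusion matrix is the posterior covariance [9], [10]. Part (c) is Mehler's formula after a singular value decomposition of $E\nu\nu'^T$ [16]. ∎

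## III. A Coding Scheme for Weak Interference

In this section, we use a code of Cover-Pombra form [17]. Fix an admissible tuple $F$ of size $n$, and put
$$\Lambda_i=(1+P_i)I-(I+F_i)(I+F_i)^T\succeq0.$$
Since $\det(I+F_i)=1$, we have $\Lambda_i\ne0$. Also, $F_iF_i^T+\Lambda_i=Q_i$ has trace $nP_i$.

### A. Encoding

- Transmitter $i$ draws a random codebook whose letters are independent vectors $U_i\sim\mathcal N(0,s_i\Lambda_i)$. The scalars $s_i$ are chosen below.
- Each letter occupies $n$ channel uses, in which the transmitter sends $X_i=U_i+F_iS_i$. This rule is causal because $F_i$ is strictly lower triangular.

### B. Decoding

- Receiver $i$ treats the other codewords as noise, and decodes by joint typicality over the memoryless channel from $U_i$ to $Y_i$.

**Lemma 2:** For each fixed admissible $F$, the scheme achieves
$$R_i=\tfrac12\log(1+P_i)+a^2r_i(F)+O(|a|^3)\qquad(a\to0),$$
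where the implied constant may depend on $F$.

*Proof:* All signals are linear in the $U_j$ and $Z_j$, with coefficients polynomial in $a$. Let $X_i^0=U_i+F_iZ_i$ and $N_i^0=\sum_jg_{ij}X_j^0$. Then
$$X_i=X_i^0+aF_iN_i^0+O(a^2),\qquad S_i=Z_i+aN_i^0+O(a^2),$$
and $N_i^0$ is independent of $(U_i,Z_i)$.

The powers are affine in $(s_1,\dots,s_M)$, with $E|X_i|^2=nP_i+(s_i-1)\operatorname{tr}\Lambda_i+O(a^2)$. Hence some choice $s_i=1+O(a^2)$ gives $E|X_i|^2=nP_i$ for all $i$. The usual random coding argument, with an arbitrarily small reduction of the $s_i$, then achieves
$$nR_i=I(U_i;Y_i)=h(Y_i)-h(S_i|U_i).$$
Here we used $Y_i=U_i+(I+F_i)S_i$.

We have $\operatorname{Cov}Y_i=(1+P_i)I+O(a^2)$ and $\operatorname{Cov}S_i=I+O(a^2)$. Conditioning on $U_i$ changes the latter by $O(a^4)$. Expanding both log-determinants and using (2), we obtain
$$nR_i=\frac n2\log(1+P_i)+\frac{2aE\langle X_i,N_i\rangle-a^2P_iE|N_i|^2}{2(1+P_i)}+O(a^4).$$
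Finally, $E|N_i|^2=n\sum_jg_{ij}^2P_j+O(|a|)$, and for $i\ne j$,
$$E\langle X_i,X_j\rangle=ag_{ij}\operatorname{tr}(F_iQ_j)+ag_{ji}\operatorname{tr}(F_jQ_i)+O(a^2).$$
The claim follows from (3) and (4). ∎

*Remark 1:* The following matrices are a block form of Kramer's modulated feedback codes [1]. Let $\Psi_i$ be the Kronecker product of the $L\times L$ down-shift with the plane rotation by $\theta_i$, so that $n=2L$. Set $F_i=-P_i\sum_{l\ge1}\beta_i^l\Psi_i^l$. Then
$$\beta_i(I+F_i)=(\beta_iI-\Psi_i)(I-\beta_i\Psi_i)^{-1}.$$
This is a contraction, since
$$|v-\beta_i\Psi_iv|^2-|\beta_iv-\Psi_iv|^2=(1-\beta_i^2)(|v|^2-|\Psi_iv|^2)\ge0.$$
Thus $F$ is admissible, and as $L\to\infty$,
$$\phi_{ij}\to P_iP_j\sum_{l\ge1}(\beta_i\beta_j)^l\cos\big(l(\theta_i-\theta_j)\big).\tag{5}$$

## IV. A New Outer Bound

Throughout this section, $|a|>0$ is sufficiently small and the code is arbitrary, with length $n\ge a^{-2}$. The constant $C$ may change from line to line. It depends only on $M$, the $P_i$, the $g_{ij}$ and the $w_i$, and never on $a$, $n$ or the code. The same holds for all $O(\cdot)$ terms and for the required smallness of $a$.

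Let $A_i=(W_i,S_i)$ and $\zeta_i=(X_i,S_i)\in\mathbb R^{2n}$. Note that $\zeta_i$ is a function of $A_i$. Consider the reference law under which the messages are uniform, the $S_i$ are standard Gaussian, and all are independent. With respect to it, $(A_1,\dots,A_M)$ has density
$$\exp\sum_i\left(a\langle S_i,N_i\rangle-\tfrac12a^2|N_i|^2\right).\tag{6}$$
The corresponding relative entropy is $\frac12a^2\sum_iE|N_i|^2$. Therefore
$$D(S_i)\le Ca^2n,\qquad I(A_i;A_j)\le Ca^2n\quad(i\ne j).\tag{7}$$
Define $\Delta=\sum_i[D(\beta_iY_i)+D(S_i)]$. It is finite because $h(Y_i)\ge h(Z_i)$.

**Lemma 3:** Let $\xi$ have the law of $\zeta_i$ and be jointly distributed with $T$. Let $\Pi$ be an orthogonal projection of $\mathbb R^{2n}$ determined by $T$. Then
$$E|\Pi\xi|^2\le C\big(E\operatorname{rank}\Pi+I(\xi;T)+\Delta\big).\tag{8}$$
In particular,
$$E\big|E[\xi|T]\big|^2\le C\big(1+I(\xi;T)+\Delta\big).\tag{9}$$

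*Proof:* Write $\xi=(y/\beta_i-s,\,s)=L_1y+L_2s$, where $y$ and $s$ have the laws of $\beta_iY_i$ and $S_i$. Let $\Pi_1$ project onto the row space of $\Pi L_1$. Then $|\Pi L_1y|\le C|\Pi_1y|$ and $\operatorname{rank}\Pi_1\le\operatorname{rank}\Pi$.

Under the standard Gaussian law, $\exp(|\Pi_1y|^2/4)$ has mean $2^{\operatorname{rank}\Pi_1/2}$. The Donsker-Varadhan inequality, applied given $T$, therefore yields
$$\tfrac14E|\Pi_1y|^2\le D(y)+I(y;T)+\tfrac{\log2}2E\operatorname{rank}\Pi.$$
The same argument applies to $s$, which proves (8). For (9), project onto the span of $E[\xi|T]$ and use Jensen's inequality. ∎

We call a code *good* if
$$\frac1n\sum_iw_iI(W_i;Y_i)\ge\sum_iw_i\left[\tfrac12\log(1+P_i)+a^2r_i(0)\right].$$

**Lemma 4:** A good code satisfies $\Delta\le Ca^2n$ and
$$\frac{I(W_i;Y_i)}n\le\frac12\log(1+P_i)+\sum_{j\ne i}\frac{2ag_{ij}E\langle X_i,X_j\rangle/n-a^2g_{ij}^2P_iP_j}{2(1+P_i)}+C|a|^3.\tag{10}$$

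*Proof:* We have $h(Y_i|W_i)=h(S_i|W_i)=h(Z_i)+\ell_i$, where
$$\ell_i=\sum_kI(N_{i,k};S_{i,k}|W_i,S_i^{k-1}).$$
Lemma 1(a), followed by conditioning on all of $A_i$, gives
$$\ell_i\ge\tfrac12a^2\left(E|N_i|^2-E\big|E[N_i|A_i]\big|^2\right)\ge0.\tag{11}$$
Put $\delta_i=nP_i-E|X_i|^2\ge0$. Expressing $h(Y_i)$ through $D(\beta_iY_i)$ and using (2), we get the identity
$$I(W_i;Y_i)=\frac n2\log(1+P_i)+\frac{2aE\langle X_i,N_i\rangle+a^2E|N_i|^2-\delta_i}{2(1+P_i)}-D(\beta_iY_i)-\ell_i.\tag{12}$$
For $j\ne i$, (7) and (9) give $E|E[X_j|A_i]|^2\le C(a^2n+\Delta)$. Since $X_i$ is a function of $A_i$,
$$|E\langle X_i,X_j\rangle|\le C\sqrt{n(a^2n+\Delta)}.$$
For a good code, (7) and (12) now imply
$$\Delta+\sum_i\delta_i\le Ca^2n+C|a|\sqrt{n(a^2n+\Delta)}.$$
Hence $\Delta$ and the $\delta_i$ are at most $Ca^2n$. It follows that
$$E|N_i|^2=n\sum_jg_{ij}^2P_j+O(|a|n),\qquad E\big|E[N_i|A_i]\big|^2\le Ca^2n.$$
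Substituting these into (11) and (12) proves (10). ∎

It remains to determine the input correlations in (10).

**Lemma 5:** For every good code there is a random admissible tuple $F$ of size $n$ such that, for all $i\ne j$,
$$\frac1nE\langle X_i,X_j\rangle=-a(g_{ij}+g_{ji})E\phi_{ij}+O(|a|^{16/15}).$$

*Proof:*

*Step 1: An observation that decouples the users.* Let $\zeta=(\zeta_1,\dots,\zeta_M)$. The density (6) is a function of $\zeta$, and the $\zeta_i$ are independent under the reference law. Thus $\zeta$ has law
$$\exp\left(\tfrac12\zeta^TJ\zeta\right)\prod_i\mu_i(d\zeta_i)$$
for some finite measures $\mu_i$, which absorb the terms in $|X_i|^2$. The symmetric matrix $J$ has zero diagonal blocks, and its other blocks are defined by
$$\zeta_i^TJ_{ij}\zeta_j=ag_{ij}\langle S_i,X_j\rangle+ag_{ji}\langle X_i,S_j\rangle-a^2\sum_lg_{li}g_{lj}\langle X_i,X_j\rangle.\tag{13}$$
In particular, $\|J\|\le C|a|$.

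Let $t_0=|a|^{4/5}$ and $t\in[t_0,2t_0]$. Then $1+\Delta\le Ct^2n$, and $\Omega=tI+J$ satisfies $tI/2\preceq\Omega\preceq2tI$. Define
$$V=\Omega\zeta+\nu,$$
where $\nu\sim\mathcal N(0,\Omega)$ is independent of $\zeta$. The likelihood is proportional to $\exp(\langle V,\zeta\rangle-\frac12\zeta^T\Omega\zeta)$. Hence $J$ cancels, and the posterior law is proportional to
$$\prod_i\exp\left(\langle V_i,\zeta_i\rangle-\tfrac t2|\zeta_i|^2\right)\mu_i(d\zeta_i).$$
So the $\zeta_i$ are independent given $V$. Moreover, $m_i=E[\zeta_i|V]$ is a smooth function of $V_i$ alone, with Jacobian $\Gamma_i=\operatorname{Cov}(\zeta_i|V)$. By Lemma 1(a) and (9),
$$I(\zeta;V)\le Ctn,\qquad E|m_i|^2\le Ctn.\tag{14}$$

We can realize $V$ at parameter $t$ by adding $(t-t_0)\zeta$ and a Brownian increment to $V$ at parameter $t_0$. This sum is a sufficient statistic for the two observations. By Lemma 1(b), $\int_{t_0}^{2t_0}\sum_iE\|\Gamma_i\|_2^2\,dt\le Ct_0n$. We therefore fix $t\in[t_0,2t_0]$ with
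$$\sum_iE\|\Gamma_i\|_2^2\le Cn.\tag{15}$$

*Step 2: Two such observations are nearly independent.* Let $V'$ be a conditionally independent copy of $V$ given $\zeta$. Primes denote quantities computed from $V'$. Apply both sides of Lemma 1(a) to $\Omega^{-1/2}V$, and then use (9) with $I(\zeta;V,V')\le Ctn$. This gives
$$I(V;V')=I(\zeta;V)-I(\zeta;V|V')\le\tfrac12E\big|\Omega^{1/2}E[\zeta|V,V']\big|^2\le Ct^2n.$$

Draw $\zeta^\circ$ from the posterior given $V$, conditionally independently of $(\zeta,V')$. It has the law of $\zeta$, and $I(\zeta^\circ;V')\le Ct^2n$ by data processing. For any projection $\Pi$ determined by $V'$, Jensen's inequality and (8) give
$$E|\Pi m_i|^2\le E|\Pi\zeta_i^\circ|^2\le C(E\operatorname{rank}\Pi+t^2n).\tag{16}$$
Put $\bar m_i=E[m_i|\zeta]$. By (9) and (14),
$$E|\bar m_i|^2=E\langle m_i,m_i'\rangle=E\big\langle E[\zeta_i^\circ|V'],m_i'\big\rangle\le Ct^{3/2}n.\tag{17}$$

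*Step 3: Expansion in the observation noise.* Given $\zeta$, the vector $m_i$ is a function of $\nu_i\sim\mathcal N(0,tI)$. By (14) and (15), this function and its Jacobian are almost surely square integrable. Gaussian integration by parts gives the Hermite expansion
$$m_i=\bar m_i+\bar\Gamma_i\nu_i+e_i,\qquad\bar\Gamma_i=E[\Gamma_i|\zeta].\tag{18}$$
Here $e_i$ contains the degrees two and higher, and $E|e_i|^2\le Ctn$.

By conditional independence given $V$, $E\langle X_i,X_j\rangle$ is the expected inner product of the $X$-parts of $m_i$ and $m_j$. We apply Lemma 1(c) given $\zeta$, with $E\nu_i\nu_j^T=J_{ij}$. Degree zero contributes $O(t^{3/2}n)$ by (17). Degrees two and higher contribute $O((a/t)^2tn)$. Both are $O(|a|^{6/5}n)$, so
$$E\langle X_i,X_j\rangle=E\operatorname{tr}\big[\bar\Gamma_iJ_{ij}\bar\Gamma_j\big]_{XX}+O(|a|^{6/5}n),\tag{19}$$
where $[\cdot]_{XX}$ is the upper left $n\times n$ block.

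*Step 4: The posterior covariance is nearly that of a linear code.* In this step and the next, we fix a user and drop its index. For admissible $F$, define
$$K(F)=\begin{pmatrix}PI-F-F^T&F\\F^T&I\end{pmatrix}.$$
This is the covariance of $(y/\beta-s,\,s)$ when $y$ and $s$ are standard Gaussian with $Eys^T=\beta(I+F)$. Hence $0\preceq K(F)\preceq CI$. We claim that there is an admissible $\tilde F$, determined by $V$, such that
$$E\|\Gamma-K(\tilde F)\|_1\le C\sqrt t\,n.\tag{20}$$

Given $V$, let $(x,s)$ be centered Gaussian with covariance $\Gamma$, and let $y=\beta(x+s)$. Put
$$\sigma_k^2=\operatorname{Var}(y_k|y^{k-1},V),\qquad\tau_k^2=\operatorname{Var}(s_k|x^k,s^{k-1},V).$$
These are also the linear prediction errors under the true posterior. By (14), Lemma 4 and the chain rule,
$$h(\beta Y|V)\ge\tfrac n2\log2\pi+\tfrac12E|\beta Y|^2-Ctn,$$
$$\sum_kh(S_k|X^k,S^{k-1},V)\ge h(Z)-I(X,S;V)\ge\tfrac n2\log2\pi e-Ctn.$$
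The Gaussian maximum entropy bound then gives
$$2E\sum_k\log\sigma_k\ge E|\beta Y|^2-n-Ctn,\qquad 2E\sum_k\log\tau_k\ge-Ctn.$$
In particular, $\sigma_k,\tau_k>0$ almost surely.

Let $\tilde y_k$ and $\tilde s_k$ be the corresponding innovations of $y_k$ and $s_k$, normalized to variance one. Given $V$, each of $\tilde y$ and $\tilde s$ is standard Gaussian. Using $E[y_k\tilde y_k|V]=\sigma_k\ge1+\log\sigma_k$, we obtain
$$E|y-\tilde y|^2\le E|\beta Y|^2-n-2E\sum_k\log\sigma_k\le Ctn.$$
Similarly, (2) gives $E|s-\tilde s|^2\le Ctn$.

Let $B=E[\tilde y\tilde s^T|V]$. Since $\|uu^T-vv^T\|_1\le|u-v|(|u|+|v|)$, the Cauchy-Schwarz inequality yields
$$E\left\|\operatorname{Cov}\big((y,s)|V\big)-\begin{pmatrix}I&B\\B^T&I\end{pmatrix}\right\|_1\le C\sqrt t\,n.\tag{21}$$
The matrix $B$ is a contraction. It is lower triangular, because $\tilde s_l$ is orthogonal to $(x^k,s^k)$ for $l>k$. Its diagonal entries are $b_k=\beta\tau_k/\sigma_k\in(0,1]$, so
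$$|b_k-\beta|\le|1-\sigma_k|+|1-\tau_k|.$$
Since $1-\sigma_k=E[(\tilde y_k-y_k)\tilde y_k|V]$, and likewise for $\tau_k$, we have $E\sum_k(b_k-\beta)^2\le Ctn$.

We now correct the diagonal. Set $\epsilon_k=1$ if $b_k<\beta$, and $\epsilon_k=0$ otherwise. Choose $d_k\in[0,1]$ with $d_k^2b_k+(1-d_k^2)\epsilon_k=\beta$. Then $1-d_k^2\le C|b_k-\beta|$. With $d=\operatorname{diag}(d_k)$ and $\epsilon=\operatorname{diag}(\epsilon_k)$, put
$$\tilde B=dBd+(I-d^2)\epsilon.$$
This matrix is lower triangular with diagonal $\beta$. It is a contraction, being the compression of $B\oplus\epsilon$ by the isometry $v\mapsto(dv,(I-d^2)^{1/2}v)$. Also, $\|\tilde B-B\|_2\le3\|I-d^2\|_2$, so $E\|\tilde B-B\|_1\le C\sqrt t\,n$. Therefore $\tilde F=\tilde B/\beta-I$ is admissible, and (21) implies (20).

*Step 5: Large eigenvalues do not contribute.* Set $F=E[\tilde F|\zeta]$, where we still condition on the signals of all users. This matrix is admissible by convexity. Since $K$ is affine,
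$$H:=\bar\Gamma-K(F)=E[\Gamma'-K(\tilde F')\,|\,\zeta].$$
We need a bound on $H$ in Frobenius norm, which (20) alone does not give.

Let $\Pi$ be the spectral projection of $\Gamma'$ onto the eigenvalues above $t^{-1/3}$. By (8) and (14),
$$t^{-1/3}E\operatorname{rank}\Pi\le E\operatorname{tr}(\Pi\Gamma')\le C(E\operatorname{rank}\Pi+tn).$$
For small $a$, this gives
$$E\operatorname{rank}\Pi\le Ct^{4/3}n,\qquad E\operatorname{tr}(\Pi\Gamma')\le Ctn.$$
Given $(\zeta,V')$, the degree-one part of $\Pi m$ is $\Pi\bar\Gamma\nu$, by (18). Hence (16) implies
$$E\|\Pi\bar\Gamma\|_2^2\le t^{-1}E|\Pi m|^2\le Ct^{1/3}n.\tag{22}$$

The matrix $G=(I-\Pi)\Gamma'-K(\tilde F')$ satisfies $\|G\|\le Ct^{-1/3}$. By (20) and the bound on $E\operatorname{tr}(\Pi\Gamma')$, it also satisfies $E\|G\|_1\le C\sqrt t\,n$. Thus $E\|G\|_2^2\le Ct^{1/6}n$. Since $K(F)$ and $\Pi\Gamma'$ are positive semidefinite,
$$E\|H\|_2^2=E\operatorname{tr}(HG)+E\operatorname{tr}(H\Pi\Gamma')\le E\operatorname{tr}(HG)+E\operatorname{tr}(\bar\Gamma\Pi\Gamma').$$
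The first term is at most $\frac12E\|H\|_2^2+\frac12E\|G\|_2^2$. The second is at most $Ct^{1/6}n$ by (15) and (22). Since $E\|H\|_2^2$ is finite by (15), we conclude that
$$E\|\bar\Gamma-K(F)\|_2^2\le Ct^{1/6}n.\tag{23}$$

*Step 6: Evaluation of the correlation.* By (15) and (23), replacing each $\bar\Gamma_i$ in (19) by $K(F_i)$ costs $O(|a|t^{1/12}n)=O(|a|^{16/15}n)$. By (13), the resulting trace is
$$ag_{ij}\operatorname{tr}(F_iQ_j)+ag_{ji}\operatorname{tr}(Q_iF_j^T)+O(a^2n).$$
The lemma now follows from (4). ∎

## V. The Capacity under Weak Interference

**Theorem 1:** For fixed $M$, gains $g_{ij}$, powers $P_i>0$ and weights $w_i>0$, as $a\to0$,
$$C_w(a)=\sum_i\frac{w_i}2\log(1+P_i)+a^2\sup_F\sum_iw_ir_i(F)+o(a^2),$$
where the supremum is over admissible tuples of all sizes. The upper bound holds with error $O(|a|^{31/15})$.

*Proof:* The supremum is finite, because $\operatorname{tr}\Lambda_i\ge0$ gives $\|F_i\|_2^2\le nP_i$. Lemma 2, applied to a nearly optimal $F$, proves the lower bound.

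For the upper bound, Fano's inequality reduces the problem to bounding $\frac1n\sum_iw_iI(W_i;Y_i)$ for codes with $n\ge a^{-2}$. A code that is not good satisfies the bound, since $F=0$ is admissible. For a good code, Lemmas 4 and 5 give
$$\tfrac1nI(W_i;Y_i)\le\tfrac12\log(1+P_i)+a^2E\,r_i(F)+C|a|^{31/15},$$
with the same random $F$ for all $i$. We sum with the weights $w_i$ and bound the expectation by the supremum. ∎

The next inequality evaluates the supremum in the cases of main interest.

**Lemma 6:** For every admissible tuple and all real $u_1,\dots,u_M$,
$$\sum_iu_i^2P_i+\sum_{i\ne j}u_iu_j\phi_{ij}\ge\frac{\left(\sum_iu_iP_i\right)^2}{\prod_i(1+P_i)-1}.\tag{24}$$

*Proof:* We run all $M$ linear codes on one common noise. Let $z\sim\mathcal N(0,I)$ and $U_i\sim\mathcal N(0,\Lambda_i)$ be independent. Put
$$x_i=U_i+F_iz,\qquad y_i=\beta_i(x_i+z),\qquad B_i=\beta_i(I+F_i).$$
Then $y_i$ is standard Gaussian and $Ey_iz^T=B_i$. The left side of (24) equals $E|x|^2/n$, where $x=\sum_iu_ix_i$. Write $\sigma=\sum_iu_iP_i$, and assume $\sigma\ne0$, since otherwise (24) is immediate.

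The vector $\eta_i=z-B_i^Ty_i$ is independent of $y_i$. Hence $\operatorname{Cov}(z|\eta_i)=B_i^TB_i$, and $I(z;\eta_i)=\frac n2\log(1+P_i)$. The $\eta_i$ are conditionally independent given $z$. With $\eta=(\eta_1,\dots,\eta_M)$, it follows that
$$I(z;\eta)\le\frac n2\sum_i\log(1+P_i).\tag{25}$$

On the other hand, $y_i=B_i^{-T}(z-\eta_i)$, and $B_i^{-T}$ is upper triangular with diagonal $1/\beta_i$. Thus $x_{i,k}-P_iz_k$ is a function of $(\eta,z_{k+1}^n)$. The same is true of $x_k-\sigma z_k$, where $x_k$ now denotes the $k$th coordinate of $x$. Since $x_k$ is independent of $z_k$, the chain rule and convexity give
$$I(z;\eta)=\sum_kI(z_k;\eta,z_{k+1}^n)\ge\sum_k\frac12\log\left(1+\frac{\sigma^2}{Ex_k^2}\right)\ge\frac n2\log\left(1+\frac{n\sigma^2}{E|x|^2}\right).$$
Comparison with (25) proves (24). ∎

**Corollary 1:** For the symmetric channel with fixed $M\ge2$ and $P>0$,
$$C_{sym}(a)=\tfrac12\log(1+P)+\kappa_M(P)a^2+o(a^2),$$
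with $\kappa_M$ as in (1). There is a unique $P_M^*>0$ such that $\kappa_M(P)$ is positive for $P<P_M^*$ and negative for $P>P_M^*$. In particular, $P_2^*=2$ and $P_3^*=(\sqrt{13}-1)/2$.

*Proof:* By (3),
$$\frac1M\sum_ir_i(F)=-\frac{(M-1)P^2+\frac4M\sum_{i\ne j}\phi_{ij}}{2(1+P)}.$$
Lemma 6 with all $u_i=1$ gives
$$\sum_{i\ne j}\phi_{ij}\ge\frac{M^2P^2}{(1+P)^M-1}-MP.$$
The limit (5) with $\theta_i=2\pi i/M$ attains this value. Indeed, $\sum_{i,j}\cos(l(\theta_i-\theta_j))$ equals $M^2$ when $M$ divides $l$, and is zero otherwise. Theorem 1 now gives the expansion.

The quantity $1/P-M/((1+P)^M-1)$ is the mean of the distribution on $\{0,\dots,M-1\}$ with weights proportional to $(1+P)^{-k}$. It decreases strictly from $(M-1)/2$ to $0$, so it crosses $(M-1)/4$ exactly once. Solving for $M=2,3$ gives the stated values. ∎

Thus, for $P<P_M^*$, sufficiently weak nonzero interference raises the symmetric capacity above its interference-free value.

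**Corollary 2:** For the symmetric two-user channel with fixed $P>0$, the rates of the Kramer code and of the Truong-Yamamoto code are within $O(|a|^{31/15})$ of $C_{sym}(a)$ as $a\to0$.

*Proof:* In the form given in [5, Corollary 1], the Kramer code achieves
$$\frac12\log\frac{1+P+a^2P+2|a|\rho P}{1+a^2P(1-\rho^2)},$$
where $\rho\in(0,1)$ solves
$$2|a|^3P^2\rho^4+a^2P\rho^3-4|a|P(a^2P+1)\rho^2-(2a^2P+P+2)\rho+2|a|P(a^2P+1)=0.$$
This equation gives $\rho=2|a|P/(P+2)+O(|a|^3)$. The rate is therefore
$$\tfrac12\log(1+P)+\frac{P^2(2-P)}{2(1+P)(2+P)}a^2+O(a^4),$$
and the coefficient equals $\kappa_2(P)$. The rate of [5] is at least as large, by the same corollary. The claim follows from the upper bound in Theorem 1. ∎

*Remark 2:* For the real channel, the Suh-Tse bound [3, Theorem 1] reads
$$C_{sym}\le\frac14\max_{0\le\rho\le1}\log\left[\left(1+\frac{(1-\rho^2)P}{1+(1-\rho^2)a^2P}\right)\left(1+P+a^2P+2|a|\rho P\right)\right].$$
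Its maximizer is $\rho=|a|+o(|a|)$, and its coefficient of $a^2$ is $P(2-P)/[4(1+P)]$. This exceeds $\kappa_2(P)$ by
$$\frac{P(2-P)^2}{4(1+P)(2+P)}.$$
So the sign of $\kappa_2(P)$ can be read off from [1] and [3], but its value only at $P=2$.

**Corollary 3:** Let $M=2$, with arbitrary fixed gains and positive powers and weights. Put
$$\lambda=\sqrt{(1+P_1)(1+P_2)},\qquad\chi=(g_{12}+g_{21})\left(\frac{w_1g_{12}}{1+P_1}+\frac{w_2g_{21}}{1+P_2}\right).$$
Then the coefficient of $a^2$ in $C_w(a)$ is
$$P_1P_2\left[\frac{|\chi|}{\lambda+\operatorname{sgn}\chi}-\frac{w_1g_{12}^2}{2(1+P_1)}-\frac{w_2g_{21}^2}{2(1+P_2)}\right].$$

*Proof:* By (3), $\sum_iw_ir_i(F)=\sum_iw_ir_i(0)-\chi\phi_{12}$. Inequality (24) says that a $2\times2$ quadratic form is nonnegative. Its determinant condition is
$$\left|\phi_{12}-\frac{P_1P_2}{\lambda^2-1}\right|\le\frac{\lambda P_1P_2}{\lambda^2-1},$$
that is,
$$-\frac{P_1P_2}{\lambda+1}\le\phi_{12}\le\frac{P_1P_2}{\lambda-1}.$$
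The two endpoints are the limits (5) for $\theta_1-\theta_2=\pi$ and $\theta_1-\theta_2=0$. ∎

*Remark 3:* The choice $F=0$ treats interference as noise and ignores the feedback. Hence, for two users, feedback improves on this choice at order $a^2$ exactly when $\chi\ne0$. In particular, it gives no gain at this order when $g_{12}=-g_{21}$.

Both feedback links are needed for the gain. Suppose that $X_2$ depends only on $W_2$. Then $\mu_2$ is a product measure in $(X_2,S_2)$, so the off-diagonal blocks of $\Gamma_2$ vanish. By (23), $E\|F_2\|_2^2\le Ct^{1/6}n$, and therefore $E\phi_{12}\to0$ as $a\to0$.

## VI. Numerical Evaluation

The table compares the coefficients of $a^2$, in nats per user, for the symmetric two-user channel. The entries are evaluations of the closed forms above.

| $P$ | Interference as noise | Feedback capacity $\kappa_2(P)$ | Suh-Tse outer bound |
|---|---|---|---|
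| 0.1 | −0.0045 | 0.0041 | 0.0432 |
| 1 | −0.250 | 0.083 | 0.125 |
| 2 | −0.667 | 0 | 0 |
| 10 | −4.55 | −3.03 | −1.82 |
| 100 | −49.50 | −47.56 | −24.26 |

At small $P$, the true coefficient is of order $P^2$, while the outer bound allows order $P$. At large $P$, the true loss is about twice the loss that the outer bound guarantees.

## VII. Conclusion

We have determined the leading effect of weak interference on the capacity of Gaussian interference channels with local feedback, at fixed powers and with independent noises. To order $a^2$, linear codes are optimal for any number of users. For two symmetric users, the codes of [1] and [5] already attain the optimum. Whether linear codes are exactly optimal on this channel for small nonzero $a$ is not decided by our argument.
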